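# Transfer Learning Trains Regularized Discrete PINNs at Polynomial Cost for Two Classes of High-Dimensional Linear Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete physics-informed neural networks (PINNs) solve an evolution equation frame by frame, starting each frame from the weights of the previous one. Their error estimates usually assume that training reaches a small loss. We prove that it does for two classes of linear equations: periodic advection–diffusion with a finite-range trigonometric drift, and Kolmogorov equations with affine coefficients. The initial value may be any smooth network of fixed depth whose weights are given. We average copies of this network and train all layers on the Crank–Nicolson loss, with two penalties that limit the size of an update and the growth of the weights. Every approximate second-order stationary point that is no worse than the warm start then has a small residual. For fixed depth, horizon and coefficient bounds, perturbed gradient descent solves the equation at a cost polynomial in the dimension, the size of the initial network and the inverse accuracy. No kernel limit or Jacobian nondegeneracy is used. On a family of advection problems in the first class, last-layer fine-tuning needs exponentially many features, and training from scratch needs exponentially many gradient queries of inverse-polynomial accuracy.

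## 1 Introduction

Neural solvers for evolutionary partial differential equations (PDEs) are attractive where fixed bases are too large. This happens in high dimension, and in transport problems, where the obstruction is known as the Kolmogorov barrier [1]. Small networks that represent such solutions are known to exist [2, 3]. The difficulty is to show that training finds them, because the features must move and the loss is not convex.

Chen, Shan and Li [4] combined the discrete PINN of [5] with transfer learning. They use one network per time frame, minimize the Crank–Nicolson residual, and initialize each frame with its predecessor. Their theorem bounds the error by the attained losses, and leaves open why those losses should be small. Their ablation study (Table 3 of [4]) suggests that the training protocol matters. On the Allen–Cahn equation, fine-tuning all layers is about twenty times more accurate than either fine-tuning the last layer or training without transfer.

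We prove a separation between these three protocols for linear equations. The starting point is that the equation can be transferred to the first layer of an arbitrary network. Drift becomes a motion of the weights, and diffusion becomes a random perturbation of them. The optimizer is given neither. Nevertheless, if it stops at a point where neither would lower the loss, the residual must already be small.

The contributions are as follows.

- **No bad stationary points below the warm start** (Theorem 4.1). If the input features are almost invariant under the equation, every approximate second-order stationary point of a regularized frame loss that is no worse than the warm start is accurate. Perturbed gradient descent finds such points in polynomially many steps.
- **Polynomial cost in high dimension** (Theorems 5.1 and 5.2). We verify the hypothesis for finite-range trigonometric drifts and for affine coefficients. The bounds account for approximation, time stepping, sampling and optimization. For pure transport in fixed dimension, the initial network grows by only a polylogarithmic factor.
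- **Lower bounds for the other two protocols** (Theorem 5.3). Frozen features, and training from scratch with approximate gradients, have exponential cost even for constant advection.

The results require the initial value to be given as a network, and they use two penalties absent from [4]. The degrees of the polynomials are large and depend on the depth, the horizon and the coefficient bounds. The nonlinear benchmarks of [4] are not covered. Monte Carlo methods also solve our equations at polynomial cost. What is new is that local minimization of a PINN loss does so.

## 2 Related works

**Discrete PINN.** The estimates of [4, 6, 7, 8] contain the attained residuals, which are known only after the computation. Akrivis, Makridakis and Smaragdakis [9] prove convergence of global minimizers of Runge–Kutta losses. Zheng, Wang and Yang [10] include the optimizer for neural gradient flows, under a local nondegeneracy condition. Recent global convergence theorems for PINNs [11, 12] concern the infinite-width kernel limit. Theorem 5.3(a) shows that no linearization of polynomial size, fixed before the drift is known, can give our result.

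**High dimension.** Grohs, Hornung, Jentzen and von Wurstemberger [2] approximate solutions of affine Kolmogorov equations by averaging randomly transformed copies of the initial network. We use their architecture. Berner, Grohs and Jentzen [13] add the sampling error, assuming exact empirical risk minimization. Gonon [14] includes training, for the output layer of a random feature model and under a nondegeneracy assumption on the noise. To our knowledge, no earlier result gives polynomial cost for residual training of all layers of a deep network with arbitrary network initial data.

**Transfer learning and optimization.** Representing a PDE by a vector field on parameter space appears in [15], and for constant advection in [6, §3.3.1]. Parallel branches improve loss landscapes in [16], and splitting a neuron is a second-order descent direction in [17]. Lubich and Nick [7] penalize updates quadratically. Our cubic penalty follows Nesterov and Polyak [18]. The argument for escaping saddles is that of Jin et al. [19]. The lower bounds use the standard arguments of Barron [20] and Shamir [21]. The main new ingredients are Lemma A.2 and the embedding of Appendix A.3.

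## 3 Numerical method

**Problem set-up.** Let $\Omega$ be $\mathbb R^d$ or $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. After rescaling time, consider
$$
u_t=Au:=b\cdot\nabla u+\tfrac12\sum_{j=1}^d\nabla^2u[\sigma_j,\sigma_j],\qquad u(0)=u_0,\qquad 0\le t\le1. \tag{1}
$$
The vector fields $b,\sigma_j$ are smooth, globally Lipschitz and independent of time. The diffusion may be degenerate or absent. The solution is $u(t,x)=\mathbb E\,u_0(X_t^x)$, where $X^x$ is the diffusion with generator $A$ started at $x$.

Fix a probability measure $\mu$ in which the final error is measured. Let $\mu_t$ be the law of $X_{1-t}$ when $X_0\sim\mu$. With time step $\tau$ and $t_n=n\tau$, frame $n$ uses $N_r$ independent collocation points from
$$
\mu^n=\frac1\tau\int_{t_n}^{t_{n+1}}\mu_t\,dt.
$$
We assume these samples are available, and write $\|\cdot\|_n$ for their empirical $L^2$ norm. If $\mu$ is invariant, all these measures equal $\mu$ and one set of points can serve for every frame.

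We write $\langle v\rangle=(1+|v|^2)^{1/2}$, except that $\langle x\rangle=1$ for $x\in\mathbb T^d$. Weight matrices carry the Frobenius norm.

### 3.1 The network

Let $\gamma:\Omega\to\mathbb R^D$ be a smooth input embedding. A *block* is a network
$$
g(\theta;x)=G(W\gamma(x),\omega),\qquad \theta=(W,\omega)\in\mathbb R^P,
$$
where $W$ is the first layer and $\omega$ collects the other weights. We assume $u_0=g(\theta^0;\cdot)$. If this holds only approximately, the discrepancy in $L^2(\mu_0)$ is added to the error bounds.

The trained network is an average of $m$ blocks,
$$
u_\Theta=\operatorname{av}_i g(\theta_i;\cdot),\qquad \Theta=(\theta_1,\dots,\theta_m),\qquad \operatorname{av}_i=\frac1m\sum_{i=1}^m .
$$

### 3.2 Regularized transfer learning

Put $\Psi(\theta)=\langle\theta\rangle^p$ and $\overline\Psi(\Theta)=\operatorname{av}_i\Psi(\theta_i)$. Given the previous frame $\Theta^n$, define the residual and the excess growth of the weights by
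$$
\mathcal R^n(\Theta)=\frac{u_\Theta-u_{\Theta^n}}\tau-A\,\frac{u_\Theta+u_{\Theta^n}}2,\qquad
Y^n(\Theta)=\frac{\overline\Psi(\Theta)-\overline\Psi(\Theta^n)}\tau-\kappa\overline\Psi(\Theta^n).
$$
The loss is
$$
\mathcal L^n(\Theta)=\frac12\|\mathcal R^n(\Theta)\|_n^2+\frac13\operatorname{av}_i\frac{|\theta_i-\theta_i^n|^3}{h^3}+\frac13\big(Y^n(\Theta)\big)_+^3 . \tag{2}
$$
The first term is the residual loss of [4]. The two penalties vanish at $\Theta^n$ and involve only the weights and the numbers $\tau,h,\kappa,p$.

We call $\Theta^{n+1}$ **settled** if
$$
\mathcal L^n(\Theta^{n+1})\le\mathcal L^n(\Theta^n),\qquad
|\nabla\mathcal L^n(\Theta^{n+1})|\le\frac1m,\qquad
\nabla^2\mathcal L^n(\Theta^{n+1})\succeq-\frac1mI. \tag{3}
$$
In particular, every local minimum that is no worse than the warm start is settled.

> **Algorithm 1.** The optimizer has hyper-parameters $L,\varrho,M_1,J$. Set $\Theta^0=(\theta^0,\dots,\theta^0)$. For $n=0,\dots,1/\tau-1$:
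>
> 1. Set $\Theta=\Theta^n$.
> 2. Add independent random signs $\pm\varrho/\sqrt{mP}$ to a copy of $\Theta$. From there, take $M_1$ gradient steps on $\mathcal L^n$ with learning rate $1/L$, and call the result $\Theta'$.
> 3. If $\mathcal L^n(\Theta')\le\mathcal L^n(\Theta)-L\varrho$, accept the trial and set $\Theta=\Theta'$. Otherwise reject it.
> 4. Repeat steps 2–3 until $J$ consecutive trials are rejected. Set $\Theta^{n+1}=\Theta$.

## 4 Theoretical result

The assumptions involve an integer $q\ge5$, a size parameter $K\ge3$ and a defect $\eta\in[0,1]$.

**Assumption 4.1.** The function $G$ is smooth, $\langle\theta^0\rangle\le K$, and
$$
|\nabla^jG(z,\omega)|\le K\langle(z,\omega)\rangle^{q-5}\qquad(0\le j\le5).
$$

**Assumption 4.2.** We have $\int\langle x\rangle^{4q}d\mu_t\le K$ for all $t$, and $|\gamma(x)|\le K\langle x\rangle$. There are $D\times D$ matrices $B,S_1,\dots,S_d$ with
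$$
|A\gamma(x)-B\gamma(x)|\le\eta\langle x\rangle,\qquad \sigma_j\cdot\nabla\gamma=S_j\gamma, \tag{4}
$$
such that every row vector $w$ satisfies $|wB|^2+\sum_j|wS_j|^2\le K^2|w|^2$ and
$$
w\cdot wB+\tfrac12\sum_j|wS_j|^2\le(\log K)|w|^2,\qquad \sum_j(w\cdot wS_j)^2\le(\log K)|w|^4. \tag{5}
$$

The derivative bound in the first assumption holds for multilayer perceptrons with tanh, sine or softplus activation, and for the gated architecture used in [4]. The exponent $q$ depends only on the depth, and $K$ is polynomial in the width.

The second assumption says that the span of the *input features* is almost invariant under the equation. The solution may be far from this span. The matrices $B,S_j$ occur only in the proof.

**Theorem 4.1.** *There are $C_1,C_2$, depending only on $q$, with the following property. Let $0<\delta<1$, and let Assumptions 4.1 and 4.2 hold with $\eta\le(\delta/K)^{C_1}$. Set*
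$$
1/\varepsilon=\lceil(K/\delta)^{C_1}\rceil,\qquad p=3q+6,\qquad \kappa=p^2\log K,\qquad h=\varepsilon^{p+2}.
$$
*Suppose that $N_r\ge(mPK/\delta)^{C_2}$ and that one of the following holds:*

- *(D) $\tau=\varepsilon h^2$ and $m\ge\tau^{-2}$;*
- *(T) all $\sigma_j$ and $S_j$ vanish, $\tau=\varepsilon h$, and $m\ge1$ is arbitrary.*

*(a) With probability at least $1-\delta$ over the collocation points, every sequence of settled frames starting from $\Theta^0$ satisfies, for all $n$,*
$$
\|\mathcal R^n(\Theta^{n+1})\|_n\le\delta,\qquad \|u_{\Theta^n}-u(t_n)\|_{L^2(\mu_{t_n})}\le\delta. \tag{6}
$$
*In case (T), the Hessian condition in (3) is not needed.*

*(b) One can choose $L,\varrho,M_1,J$, depending only on $q,m,P,K,\delta$, so that with probability at least $1-2\delta$, Algorithm 1 achieves (6) in at most $(mPK/\delta)^{C_2}$ gradient steps in total.*

The proof is in Appendix A.1. Part (a) applies to any optimizer that reaches (3). In this setting it turns the assumption of well-trained frames in [4] into a conclusion.

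## 5 Results for specific equations

We say that the initial network has *size at most* $\Lambda\ge3$ if it has at most $\Lambda$ parameters and satisfies Assumption 4.1 with $\Lambda$ in place of $K$. The *cost* is the product of the numbers of parameters, collocation points and gradient steps.

### 5.1 Advection–diffusion equation

Consider
$$
u_t=b\cdot\nabla u+\nu\Delta u\quad\text{on }\mathbb T^d. \tag{7}
$$
Fix an integer $r\ge1$. A frequency $l\in\mathbb Z^d$ is *local at* $j$ if $|l|_1\le r$ and $l_i=0$ whenever $|i-j|>r$. We assume
$$
b_j(x)=\sum_{l\text{ local at }j}\hat b_j(l)e^{\mathrm il\cdot x},\qquad \sum_l|\hat b_j(l)|\le\beta,\qquad 0\le\nu\le\beta. \tag{8}
$$
In fixed dimension, this covers every trigonometric polynomial field, including cellular and ABC flows. In high dimension, it covers chains of coupled oscillators such as $b_j=\sin(x_{j+1}-x_j)+\sin(x_{j-1}-x_j)$. If $\operatorname{div}b=0$, one may take all $\mu_t$ uniform.

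**Theorem 5.1.** *Assume (8), and let $\mu$ be any probability measure on $\mathbb T^d$. Let $u_0$ be a network of size at most $\Lambda$ whose inputs are distinct real Fourier modes with local frequencies. There is $C=C(q,r,\beta)$ such that, for each $0<\delta<1$, there is a scaled Fourier embedding with*
$$
D\le\min\big\{(d\Lambda/\delta)^C,\ d\,(C\log(d\Lambda/\delta))^d\big\}
$$
*features for which Algorithm 1 achieves (6), with probability at least $1-2\delta$, at cost at most $(d\Lambda/\delta)^C$. The embedding and hyper-parameters depend only on $q,r,\beta,d,\Lambda,\delta$. When $\nu=0$, one can alternatively use a single block.*

The initial network is written in the new embedding by rescaling its first layer and giving weight zero to the added features.

### 5.2 Heat, Ornstein–Uhlenbeck and Black–Scholes equations

Let $\Omega=\mathbb R^d$ and let $b,\sigma_j$ be affine. We use the ordinary input $\gamma(x)=(1,x)$. Define matrices by $B\gamma=(0,b)$ and $S_j\gamma=(0,\sigma_j)$, and assume the operator norm bounds
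$$
\|B\|\le\beta,\qquad \Big\|\sum_jS_jS_j^{\mathsf T}\Big\|\le\beta. \tag{9}
$$
For the heat equation and the standard Ornstein–Uhlenbeck equation, $\beta$ is independent of $d$. The same holds for Black–Scholes models with bounded drifts and volatilities and arbitrary correlations.

**Theorem 5.2.** *Assume (9). Let $u_0$ be a network of size at most $\Lambda$, and let $\int\langle x\rangle^{4q}d\mu\le\Lambda$. For $0<\delta<1$, Algorithm 1 with suitable hyper-parameters achieves (6), with probability at least $1-2\delta$, at cost at most $(d\Lambda/\delta)^{C(q,\beta)}$.*

### 5.3 Ablation study

We now remove either the training of the inner layers or the warm start. In (7), take $\nu=0$, a constant $b\in[-\pi,\pi]^d$, and the uniform measure. Let the initial value be the single neuron
$$
U(x)=\sin\Big(F\sum_{j=1}^d\cos x_j\Big),\qquad F\ge1.
$$
Theorem 5.1 applies to $U$ and its translates, with $\Lambda=O(dF)$. Put $\chi=0.62\,F^{-2/3}$.

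**Theorem 5.3.**

*(a) Last-layer fine-tuning. Let $u_0=U$ and let $b$ be uniform in $[-\pi,\pi]^d$. Every subspace $E\subset L^2(\mathbb T^d)$ chosen independently of $b$ satisfies*
$$
\mathbb E_b\operatorname{dist}(u(1),E)^2\ge\tfrac16-\chi^d\dim E.
$$

*(b) Training from scratch. Fix $b$, and let $u_0=U(\cdot+y)$ with $y$ uniform and unknown. Suppose an algorithm learns about $u$ only through $Q$ adaptive queries of inner products $(v,u(t))_{L^2}$ with $\|v\|_{L^2}\le1$, each answered to accuracy $\zeta$. There is an admissible way to answer for which its approximation of $u(1)$ has squared error at least $1/12$, with probability at least $1-(Q\zeta^{-2}+12)\chi^d$.*

Part (a) gives an exponential separation in $d$. For fixed $d$ and accuracy, it also separates $O((\log 2F)^d)$ trained parameters from order $F^{2d/3}$ frozen features. This second separation concerns network size, since our training time is still polynomial in $F$.

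Part (b) covers training from a fresh initialization with approximate population gradients. The residual loss and its gradient depend on $y$ only through inner products with the previous exact frame. Likewise, the loss of a continuous-time PINN depends on $y$ only through inner products with $u_0$. Algorithm 1 avoids this bound because it inherits the weights of $u_0$. For such gradient methods, therefore, the hypothesis that these weights are given cannot be dropped.

The proofs are in Appendices A.3–A.5.

## 6 Conclusion

For two classes of linear equations, time stepping and transfer learning reduce a hard fitting problem to a sequence of nonconvex problems that local optimization solves. The resulting guarantee includes training, is polynomial in the dimension, and is out of reach of frozen features. Extending it to nonlinear reaction terms, removing the two penalties, and obtaining practical exponents remain open.

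## References

1. B. Peherstorfer. Breaking the Kolmogorov barrier with nonlinear model reduction. *Notices AMS* 69, 2022.
2. P. Grohs, F. Hornung, A. Jentzen, P. von Wurstemberger. A proof that artificial neural networks overcome the curse of dimensionality in the numerical approximation of Black–Scholes partial differential equations. *Mem. AMS* 284, 2023.
3. F. Laakmann, P. Petersen. Efficient approximation of solutions of parametric linear transport equations by ReLU DNNs. *Adv. Comput. Math.* 47, 2021.
4. S. Chen, B. Shan, Y. Li. Efficient discrete physics-informed neural networks for addressing evolutionary partial differential equations. arXiv:2312.14608.
5. M. Raissi, P. Perdikaris, G. Karniadakis. Physics-informed neural networks. *J. Comput. Phys.* 378, 2019.
6. H. Zhang, Y. Chen, E. Vanden-Eijnden, B. Peherstorfer. Sequential-in-time training of nonlinear parametrizations for solving time-dependent partial differential equations. arXiv:2404.01145.
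7. C. Lubich, J. Nick. Regularized dynamical parametric approximation of stiff evolution problems. arXiv:2501.12118.
8. E. de León, C. Lasser. Residual-based time discretization on nonlinear approximation manifolds. arXiv:2607.15086.
9. G. Akrivis, C. Makridakis, C. Smaragdakis. Runge–Kutta physics informed neural networks: formulation and analysis. arXiv:2412.20575.
10. S. Zheng, Y. Wang, H. Yang. Global convergence and error propagation in neural gradient flows. arXiv:2605.27779.
11. J. Sirignano, K. Spiliopoulos, S. Cohen. Global convergence of DGM and PINN algorithms for solving nonlinear PDEs. arXiv:2607.24726.
12. K. Riedl, J. Sirignano, K. Spiliopoulos. Global convergence of second-order methods for physics-informed neural networks in the overparameterized limit. arXiv:2611.34452.
13. J. Berner, P. Grohs, A. Jentzen. Analysis of the generalization error: empirical risk minimization over deep artificial neural networks overcomes the curse of dimensionality in the numerical approximation of Black–Scholes partial differential equations. *SIAM J. Math. Data Sci.* 2, 2020.
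14. L. Gonon. Random feature neural networks learn Black–Scholes type PDEs without curse of dimensionality. *JMLR* 24, 2023.
15. N. Gaby, X. Ye, H. Zhou. Neural control of parametric solutions for high-dimensional evolution PDEs. *SIAM J. Sci. Comput.* 46, 2024.
16. B. Haeffele, R. Vidal. Global optimality in neural network training. *CVPR*, 2017.
17. Q. Liu, L. Wu, D. Wang. Splitting steepest descent for growing neural architectures. *NeurIPS*, 2019.
18. Y. Nesterov, B. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.* 108, 2006.
19. C. Jin, P. Netrapalli, R. Ge, S. Kakade, M. Jordan. On nonconvex optimization for machine learning. *J. ACM* 68, 2021.
20. A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory* 39, 1993.
21. O. Shamir. Distribution-specific hardness of learning neural networks. *JMLR* 19, 2018.
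22. A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
23. L. Landau. Bessel functions: monotonicity and bounds. *J. London Math. Soc.* 61, 2000.

## Appendix A. Theoretical analysis

In A.1 and A.2, $Z$ denotes a number $K^C$, where $C$ depends only on $q$ and may change between occurrences. It does not depend on $\varepsilon$, $m$ or $C_1$. Put $\Psi_*=e^{\kappa+1}K^p$, so that $\Psi_*\le Z$.

### A.1 Proof of Theorem 4.1

**Sampling.** We use the following standard bound [22, Example 19.7 and Corollary 19.35]. Let functions $\psi_a$ be indexed by the unit ball of $\mathbb R^N$, with $|\psi_a|\le\Gamma$ and $|\psi_a-\psi_{a'}|\le\Gamma|a-a'|$ pointwise. Then the expected supremum over $a$ of the absolute difference between the empirical and true means is at most $C\|\Gamma\|_{L^2}\sqrt{N/N_r}$.

Apply this to the squared residual, indexed by the pair $(\Theta^n,\Theta)$ in a rescaled ball containing all pairs with $\overline\Psi\le\Psi_*$. Here $N=2mP$, and Lemma A.1 allows $\Gamma=(mK/\tau)^C\langle x\rangle^{2q}$. We use Markov's inequality for this supremum, Chebyshev's inequality for the empirical mean of $\langle x\rangle^{2q}$, and a union bound over the frames. If $C_2$ is large enough in terms of $q$ and $C_1$, then with probability at least $1-\delta$,
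$$
\|\langle x\rangle^q\|_n^2\le2K,\qquad \|\mathcal R^n\|_{L^2(\mu^n)}^2\le\|\mathcal R^n\|_n^2+\delta^2/8 \tag{10}
$$
for all frames and all such pairs. We work on this event.

**Residuals.** We show by induction that $\overline\Psi(\Theta^n)\le e^{(\kappa+1)t_n}K^p$. This holds for $n=0$. If it holds for $n$, Lemma A.2 gives
$$
\|\mathcal R^n(\Theta^{n+1})\|_n^2+\big(Y^n(\Theta^{n+1})\big)_+^3\le Z(\eta+\varepsilon)\le\delta^2/8,
$$
once $C_1$ is large. In particular $Y^n\le1\le\overline\Psi(\Theta^n)$. Hence $\overline\Psi(\Theta^{n+1})\le(1+\tau(\kappa+1))\overline\Psi(\Theta^n)$, which closes the induction. By (10), each residual has squared norm at most $\delta^2/4$ in $L^2(\mu^n)$.

**Error.** Let $\tilde u$ be the piecewise linear interpolant of the frames. On $(t_n,t_{n+1})$,
$$
\tilde u_t-A\tilde u=\mathcal R^n(\Theta^{n+1})+\Big(\frac12-\frac{t-t_n}\tau\Big)A(u_{\Theta^{n+1}}-u_{\Theta^n}).
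$$
The last term is at most $Zh\langle x\rangle^q$ in absolute value, by Lemma A.2. All functions involved have polynomial growth, so Itô's formula gives
$$
\tilde u(t,x)-u(t,x)=\int_0^t\mathbb E\,(\tilde u_t-A\tilde u)(s,X^x_{t-s})\,ds .
$$
If $x\sim\mu_t$, then $X^x_{t-s}\sim\mu_s$. By Jensen's inequality,
$$
\|\tilde u(t)-u(t)\|_{L^2(\mu_t)}^2\le\int_0^1\|(\tilde u_t-A\tilde u)(s)\|^2_{L^2(\mu_s)}ds\le\delta^2/2+Zh^2\le\delta^2.
$$
This proves (a).

**Optimization.** Suppose the frames up to $n$ are settled. Then $\mathcal L^n(\Theta^n)\le Z$. The cubic penalty confines the set $\{\mathcal L^n\le\mathcal L^n(\Theta^n)+1\}$ to a ball of radius polynomial in $m,K$.

The functions $|\cdot|^3$ and $(\cdot)_+^3$ have Lipschitz Hessians. By Lemma A.1 and (10), Lemma A.3 therefore applies with $N=mP$, $\zeta=1/m$ and $L=(mK/\tau)^C$. It provides polynomially bounded $M_1$ and $1/\varrho$.

At most $Z/(L\varrho)$ trials are accepted in each frame. An unsettled point survives $J$ trials with probability at most $(23/24)^J$. Choose $J$ logarithmic in $Z/(\tau\varrho\delta)$. A union bound shows that all frames are settled, except with probability $\delta$. The total number of gradient steps is at most $\tau^{-1}(1+Z/(L\varrho))JM_1$. This proves (b). ∎

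### A.2 Lemmas used in the proof of Theorem 4.1

Define vector fields and a generator on parameter space by
$$
V_0(\theta)=(WB,0),\qquad V_j(\theta)=(WS_j,0),\qquad \widehat Af=\nabla f\cdot V_0+\tfrac12\sum_{j\ge1}\nabla^2f[V_j,V_j].
$$
Assumption 4.2 gives $\sum_{j\ge0}|V_j|^2\le K^2|\theta|^2$.

**Lemma A.1.** *For $0\le k\le3$,*
$$
|\nabla_\theta^kg|+|\nabla_\theta^kAg|\le Z\langle x\rangle^q\langle\theta\rangle^q,\qquad
|\widehat Ag-Ag|\le Z\eta\langle x\rangle^q\langle\theta\rangle^q,\qquad \widehat A\Psi\le\kappa\Psi.
$$

*Proof.* By the chain rule and (4),
$$
Ag=\nabla_zG\cdot WA\gamma+\tfrac12\sum_j\nabla_z^2G[WS_j\gamma,WS_j\gamma].
$$
The expression for $\widehat Ag$ is the same, with $B\gamma$ in place of $A\gamma$. The first two bounds follow from the assumptions and $\langle(W\gamma,\omega)\rangle\le K\langle x\rangle\langle\theta\rangle$.

For the third bound,
$$
\widehat A\Psi=p\langle\theta\rangle^{p-2}\Big(\theta\cdot V_0+\tfrac12\sum_{j\ge1}|V_j|^2\Big)+\tfrac12p(p-2)\langle\theta\rangle^{p-4}\sum_{j\ge1}(\theta\cdot V_j)^2.
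$$
Apply (5) to each row of $W$, using Minkowski's inequality in the last sum. The result is at most $p^2(\log K)\Psi$. ∎

**Lemma A.2.** *Suppose $\|\langle x\rangle^q\|_n^2\le2K$ and $\overline\Psi(\Theta^n)\le\Psi_*$. Let $\Theta^{n+1}$ be settled, where in case (T) the Hessian condition may be omitted. Then*
$$
\|\mathcal R^n(\Theta^{n+1})\|_n^2+\big(Y^n(\Theta^{n+1})\big)_+^3\le Z(\eta+\varepsilon),\qquad
|A(u_{\Theta^{n+1}}-u_{\Theta^n})|\le Zh\langle x\rangle^q .
$$

*Proof.* Write $\theta_i,u,\overline\Psi$ for the old frame and $\theta_i',u',\overline\Psi'$ for the new one. Write $\mathcal R,Y$ for the values at the new frame, and $(\cdot,\cdot)$ for the empirical inner product. Put
$$
\Delta_i=\theta_i'-\theta_i,\qquad R_i=\max(\langle\theta_i\rangle,\langle\theta_i'\rangle).
$$

*Step 1: bounds from the warm start.* We have $\mathcal L^n(\Theta^{n+1})\le\frac12\|Au\|_n^2\le Z$. Therefore
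$$
\|\mathcal R\|_n+Y_+\le Z,\qquad \operatorname{av}_i|\Delta_i|^3\le Zh^3,\qquad \overline\Psi'\le\overline\Psi+Z\tau,\qquad \operatorname{av}_iR_i^p\le Z.
$$
Since $p=3(q+2)$, Hölder's inequality gives
$$
\operatorname{av}_iR_i^{q+2}|\Delta_i|^k\le Zh^k\qquad(k=0,1,2). \tag{11}
$$
Together with Lemma A.1, this proves the second assertion.

*Step 2: stationarity of each block.* Hold $\mathcal R$ and $Y$ fixed, and define functions of $\vartheta\in\mathbb R^P$ by
$$
f(\vartheta)=(\mathcal R,g(\vartheta))+Y_+^2\Psi(\vartheta),\qquad e(\vartheta)=-\tfrac12(\mathcal R,Ag(\vartheta)),\qquad \pi_i(\vartheta)=\frac{|\vartheta-\theta_i|^3}{3h^3}.
$$
Let $H_i=f/\tau+e+\pi_i$. Below, derivatives are evaluated at $\theta_i'$. Differentiating (2) with respect to block $i$ gives $m\nabla_i\mathcal L^n=\nabla H_i$ and
$$
m\nabla_i^2\mathcal L^n[v,v]=\nabla^2H_i[v,v]+\frac{\|(1-\frac\tau2A)\nabla g\cdot v\|_n^2+2Y_+(\nabla\Psi\cdot v)^2}{m\tau^2}. \tag{12}
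$$
In particular, $|\nabla H_i|\le1$.

We will also use the one-sided bound
$$
-\nabla f\cdot\Delta_i\le f(\theta_i)-f(\theta_i')+ZR_i^q|\Delta_i|^2, \tag{13}
$$
which follows from convexity of $\Psi$ and Taylor's formula for $g$.

Consider case (D) first. Call block $i$ *light* if $R_i\le1/\varepsilon$, and *heavy* otherwise. Averages over either group retain the factor $1/m$.

*Step 3: light blocks.* By (3), (12) and $m\tau^2\ge1$, a light block satisfies $\nabla^2H_i\succeq-Z\varepsilon^{-2p}I$. Define
$$
\mathcal D_iH=-\nabla H\cdot\Delta_i+\tfrac12\nabla^2H[\Delta_i,\Delta_i]+\tau\widehat AH .
$$
To second order, this operator undoes the update and then applies the parameter diffusion for time $\tau$. Its second-order coefficient is positive semidefinite. The stationarity bounds and (11) therefore give
$$
\operatorname{av}_{\rm light}\mathcal D_iH_i\ge-Z(h+\tau)-Z\varepsilon^{-2p}(h^2+\tau)\ge-Z\varepsilon .
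$$

We now bound the three parts of $\mathcal D_iH_i$ from above. By Taylor's formula,
$$
\mathcal D_i(f/\tau)\le\frac{f(\theta_i)-f(\theta_i')}\tau+\widehat Af+Z\varepsilon^{-p}\frac{|\Delta_i|^3}\tau .
$$
The last term has average at most $Z\varepsilon^{-p}h^3/\tau=Z\varepsilon$. By (11), the average of $|\mathcal D_ie|$ is at most $Zh$.

For the cubic penalty, there is an exact cancellation:
$$
-\nabla\pi_i\cdot\Delta_i+\tfrac12\nabla^2\pi_i[\Delta_i,\Delta_i]=-\frac{|\Delta_i|^3}{h^3}+\frac{|\Delta_i|^3}{h^3}=0.
$$
Consequently,
$$
\mathcal D_i\pi_i\le\frac\tau{h^3}\Big(|\Delta_i|^2|V_0|+|\Delta_i|\sum_{j\ge1}|V_j|^2\Big).
$$
By (11), this has average at most $Z\tau/h^2=Z\varepsilon$. Combining these bounds,
$$
\operatorname{av}_{\rm light}\frac{f(\theta_i')-f(\theta_i)}\tau\le\operatorname{av}_{\rm light}\widehat Af(\theta_i')+Z\varepsilon .
$$

*Step 4: heavy blocks.* Use $\nabla H_i\cdot\Delta_i\le|\Delta_i|$, $\nabla\pi_i\cdot\Delta_i\ge0$ and (13). They give
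$$
\frac{f(\theta_i')-f(\theta_i)}\tau\le ZR_i^q\Big(|\Delta_i|+\frac{|\Delta_i|^2}\tau\Big).
$$
For heavy blocks, $R_i^q\le\varepsilon^2R_i^{q+2}$. By (11), their contribution is at most $Z\varepsilon^2(h+h^2/\tau)\le Z\varepsilon$. Adding the two groups,
$$
\operatorname{av}_i\frac{f(\theta_i')-f(\theta_i)}\tau\le\operatorname{av}_{\rm light}\widehat Af(\theta_i')+Z\varepsilon . \tag{14}
$$

In case (T), declare all blocks light, and test $|\nabla H_i|\le1$ against $-\Delta_i+\tau V_0$. Now $\widehat A=V_0\cdot\nabla$. Using $\nabla\pi_i\cdot\Delta_i\ge0$, (13) and (11), we obtain (14) with error $Z(h+h^2/\tau+\tau/h)$. This is at most $Z\varepsilon$, because $\tau=\varepsilon h$.

*Step 5: conclusion.* By the definitions of $\mathcal R$ and $Y$, the left side of (14) equals
$$
\|\mathcal R\|_n^2+\big(\mathcal R,\tfrac12A(u+u')\big)+Y_+^3+\kappa Y_+^2\overline\Psi .
$$
By (11), the heavy blocks contribute at most $Z\varepsilon^2$ to $Au'$ in norm. Lemma A.1 then bounds the right side of (14) by
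$$
(\mathcal R,Au')+\kappa Y_+^2\overline\Psi'+Z(\eta+\varepsilon).
$$
Since $\|A(u'-u)\|_n\le Zh$ and $\overline\Psi'-\overline\Psi\le Z\tau$, the first assertion follows. ∎

**Lemma A.3** (after [19]). *Let $\mathcal L\in C^2(\mathbb R^N)$, $\Theta\in\mathbb R^N$ and $0<\zeta\le1\le L$. Suppose $\mathcal L,\nabla\mathcal L,\nabla^2\mathcal L$ are $L$-Lipschitz on a convex set containing the closed unit neighborhood of $\{\mathcal L\le\mathcal L(\Theta)+1\}$. Choose*
$$
M_1\ge L/\zeta\quad\text{with}\quad(1+\zeta/L)^{M_1}>200NM_1^2,\qquad \varrho=(1000NM_1^3)^{-1}.
$$
*If $|\nabla\mathcal L(\Theta)|>\zeta$ or $\lambda_{\min}(\nabla^2\mathcal L(\Theta))<-\zeta$, a trial of Algorithm 1 from $\Theta$ is accepted with probability at least $1/24$.*

*Proof.* The perturbation $\xi$ has norm $\varrho$ and raises the loss by at most $L\varrho\le1$. A gradient step has length at most one and lowers the loss by at least $|\nabla\mathcal L|^2/(2L)$. Thus all iterates stay in the sublevel set.

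If $|\nabla\mathcal L(\Theta)|>\zeta$, the first step gains at least $\zeta^2/(8L)\ge2L\varrho$, and the trial is accepted.

Otherwise, let $v$ be a unit eigenvector of $H=\nabla^2\mathcal L(\Theta)$ for its least eigenvalue. Put $c=1-\lambda_{\min}(H)/L=\|I-H/L\|$, so that $c\ge1+\zeta/L$. By the Paley–Zygmund inequality, $|\xi\cdot v|\ge\varrho/\sqrt{2N}$ with probability at least $1/12$. By symmetry, it suffices to show that on this event one of $\pm\xi$ is accepted.

Suppose both are rejected. Along either trajectory the loss falls by at most $2L\varrho$, so the squared step lengths sum to at most $4\varrho$. All iterates therefore lie within $\rho=3\sqrt{M_1\varrho}$ of $\Theta$. The difference $z_k$ of the trajectories satisfies
$$
z_0=2\xi,\qquad z_{k+1}=(I-H/L+E_k)z_k,\qquad \|E_k\|\le\rho.
$$
Since $M_1\rho=3/\sqrt{1000N}$,
$$
2\rho\ge|z_{M_1}|\ge2\varrho c^{M_1}\Big(\frac1{\sqrt{2N}}-(e^{M_1\rho}-1)\Big)\ge\frac{\varrho c^{M_1}}{\sqrt N}.
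$$
This gives $c^{M_1}\le200NM_1^2$, a contradiction. ∎

### A.3 Proof of Theorem 5.1

Fix $a\ge1$ and an integer $s\ge8r$, both chosen at the end. Here $C$ depends only on $q,r,\beta$, while $C_a$ may also depend on $a$.

**The embedding.** Put $M=e^as$. For each site $i$, let
$$
I_i=\{j:|j-i|\le s/4\},\qquad \mathcal K_i=\{k\in\mathbb Z^d:\operatorname{supp}k\subset I_i,\ |k|_1\le M\}.
$$
Then $|I_i|\le s$. Define the weights
$$
\alpha(k)=(1+|k|_1/s)^s,\qquad \ell_i(k)=1+\sum_je^{a|j-i|}|k_j|,\qquad \lambda_i=\alpha^2\ell_i .
$$
The first measures smoothness. The second measures spatial spreading, as in Lieb–Robinson estimates.

Let $E_i$ be the space of real trigonometric polynomials with frequencies in $\mathcal K_i$, with norm $\|\varphi\|_{E_i}^2=\sum_k\lambda_i(k)^2|\hat\varphi(k)|^2$. Let $\gamma$ list, for every $i$, the orthonormal basis of $E_i$ made of scaled sines and cosines. A row vector $w$ then corresponds to a tuple $(\varphi_i)$ with
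$$
w\gamma=\sum_i\varphi_i,\qquad |w|^2=\sum_i\|\varphi_i\|_{E_i}^2.
$$
Let $\Pi_i$ be the Fourier projection onto $\mathcal K_i$. Define $wB$ and $wS_j$ by the tuples $(\Pi_iA\varphi_i)$ and $(\sqrt{2\nu}\,\partial_j\varphi_i)$. The second identity in (4) then holds, with $\sigma_j$ equal to $\sqrt{2\nu}$ times the $j$th unit vector.

**Size and defect.** The arithmetic–geometric mean inequality gives $\alpha(k)\ge\prod_{j\in I_i}(1+|k_j|)$. Hence $\sum_{k\in\mathcal K_i}\alpha(k)^{-2}\le3^s$, and by Cauchy–Schwarz,
$$
\sum_k\alpha(k)\ell_i(k)|\hat\varphi(k)|\le3^{s/2}\|\varphi\|_{E_i}\qquad(\varphi\in E_i). \tag{15}
$$
In particular, $|\gamma|\le\sqrt d\,3^{s/2}$.

The Laplacian preserves $E_i$. A nonzero term of $b\cdot\nabla\varphi$ discarded by $\Pi_i$ comes from $k\in\mathcal K_i$ with $k_j\ne0$, and $l$ local at $j$ with $k+l\notin\mathcal K_i$. Then either $|k|_1>M-r$, or $|j-i|>s/4-r\ge s/8$. In both cases $\alpha(k)\ell_i(k)\ge e^{as/8}$. By (15), the first bound in (4) holds with
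$$
\eta=\sqrt d\,\beta M3^{s/2}e^{-as/8}\le C_a\,d\,e^{Cs-as/8}. \tag{16}
$$

**Growth.** The derivatives $\partial_j$ are skew on $E_i$. So the second expression in (5) vanishes, and the diffusion terms in the first cancel.

For the drift, fix $i$ and $\varphi\in E_i$, and put $\hat\psi=\lambda_i\hat\varphi$. Then
$$
(\varphi,\Pi_i(b\cdot\nabla\varphi))_{E_i}=\sum_{j\in I_i}\sum_{k,l}\mathrm ik_j\hat b_j(l)\,T(k,l)\,\hat\psi(k)\overline{\hat\psi(k+l)},\qquad T(k,l)=\frac{\lambda_i(k+l)}{\lambda_i(k)}.
$$
With $T$ replaced by $1$, this sum is
$$
\int\psi\,b\cdot\nabla\psi=-\tfrac12\int\psi^2\sum_{j\in I_i}\partial_jb_j\le Cs\|\varphi\|_{E_i}^2,
$$
where the integrals use the uniform probability measure.

For $l$ local at $j$, we have
$$
\Big|\log\frac{\alpha(k+l)}{\alpha(k)}\Big|\le\frac{2rs}{s+|k|_1},\qquad |\ell_i(k+l)-\ell_i(k)|\le re^{ar}e^{a|j-i|}.
$$
Consequently,
$$
|k_j|\,|T(k,l)-1|\le C\,\frac{s|k_j|}{s+|k|_1}+C_a\frac{e^{a|j-i|}|k_j|}{\ell_i(k)}. \tag{17}
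$$
Multiply the two fractions by $|\hat b_j(l)|$ and sum over $j\in I_i$ and $l$.

- For fixed $k$, the sums are at most $\beta s$ and $\beta$.
- For fixed $k'=k+l$, the first fraction is at most $2s(|k'_j|+r)/(s+|k'|_1)$ and the second is at most $1$. Both sums are then at most $Cs$.

Schur's test now gives
$$
(\varphi,\Pi_i(b\cdot\nabla\varphi))_{E_i}\le(Cs+C_a\sqrt s)\|\varphi\|_{E_i}^2\le(Cs+C_a)\|\varphi\|_{E_i}^2 .
$$
The coefficient of $s$ does not depend on $a$. Finally, (17) and $|k|_1\le M$ give $|wB|^2+\sum_j|wS_j|^2\le C_as^4|w|^2$.

**Choice of parameters.** Each input of the initial network is an entry of $\gamma$ multiplied by a factor at most $C_a$. After rewriting the network, $\langle\theta^0\rangle\le C_a\Lambda$. The bounds in Assumptions 4.1 and 4.2 therefore hold with $K=C_a\,d\Lambda e^{Cs}$.

By (16), the requirement $\eta\le(\delta/K)^{C_1}$ is met once
$$
as/8\ge(1+C_1)\big(Cs+\log(C_a\,d\Lambda/\delta)\big).
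$$
First take $a=8(1+C_1)C+8$. Then take $s=\max\{8r,\lceil(1+C_1)\log(C_a\,d\Lambda/\delta)\rceil\}$.

Now $K$ is polynomial in $d\Lambda/\delta$, and $s,M=O(\log(d\Lambda/\delta))$. Counting frequencies gives
$$
D\le d\min\{2^{M+2s},(2M+1)^d\},\qquad P\le\Lambda D.
$$
Apply Theorem 4.1 in case (D) with $m=\tau^{-2}$. If $\nu=0$, case (T) with $m=1$ also applies. ∎

### A.4 Proof of Theorem 5.2

Here (4) holds with $\eta=0$. By (9), the bounds (5) hold with $2\beta$ in place of $\log K$. It remains to bound the moments.

Let $k=4q$ and $\psi(w,x)=(w\gamma(x))^k$. As in Lemma A.1, $A\psi=\widehat A\psi$, where $\widehat A$ acts on $w$. These operators commute and preserve the finite-dimensional space of polynomials of degree at most $k$ in each of $w$ and $x$. Hence $e^{tA}\psi=e^{t\widehat A}\psi$.

The computation of Lemma A.1 also gives $\widehat A|w|^k\le2\beta k^2|w|^k$. Since $\widehat A$ generates a diffusion and $\psi\le|w|^k\langle x\rangle^k$,
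$$
\mathbb E\,(w\gamma(X_t^x))^k\le e^{2\beta k^2}|w|^k\langle x\rangle^k\qquad(t\le1).
$$
Taking coordinate vectors for $w$ gives $\int\langle x\rangle^kd\mu_t\le(d+1)^{k/2}e^{2\beta k^2}\Lambda$. Both assumptions thus hold with $K=(d\Lambda)^{C(q,\beta)}$. Apply Theorem 4.1 with $m=\tau^{-2}$. ∎

### A.5 Proof of Theorem 5.3

Landau [23] proved that the Bessel functions satisfy $|J_k(z)|\le0.7858\,z^{-1/3}$ for all $k\ge0$ and $z>0$. The Jacobi–Anger expansion therefore gives
$$
|\hat U(k)|^2\le\prod_jJ_{|k_j|}(F)^2\le\chi^d,\qquad \|U\|_{L^2}^2=\tfrac12\big(1-J_0(2F)^d\big)\ge\tfrac16 .
$$
For a uniform translation $y$ and a fixed $v$, Parseval's identity gives
$$
\mathbb E_y(v,U(\cdot+y))^2=\sum_k|\hat v(k)|^2|\hat U(k)|^2\le\chi^d\|v\|_{L^2}^2. \tag{18}
$$

For (a), note that $u(1)=U(\cdot+b)$, and sum (18) over an orthonormal basis of $E$.

For (b), answer $0$ whenever that is admissible. Fix the internal randomness of the algorithm, and consider its run when all answers are $0$. The queries and the output $v$ of this run do not depend on $y$. Each $u(t)$ is a uniform translate of $U$. By (18) and Markov's inequality, the actual run coincides with this one except with probability $Q\zeta^{-2}\chi^d$.

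Likewise, except with probability $12\chi^d$, the projection of $u(1)$ onto the span of $v$ has squared norm at most $1/12$. Outside these two events, the squared error is at least $1/6-1/12=1/12$. ∎
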